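# SPARSE STEADY STATES OF TRUNCATED ADAPTIVE FILTERS WITH SINGULAR INPUT COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive filter with constant gain $\varepsilon$ is studied when its iterates are truncated to a box and the input covariance has a null space of dimension $d\ge1$. The least squares solution is then not unique, and we ask which one the filter selects. Suppose that the inputs are bounded, stationary, mixing and in general position. Suppose also that the observation noise is i.i.d., independent of the inputs, symmetric and unbounded, and satisfies a Poincaré inequality. Then, for each small $\varepsilon$ and most wide boxes, the filter selects a solution with at least $d$ zero coordinates. After $e^{c/\varepsilon}$ steps, the errors about that solution, divided by $\sqrt\varepsilon$, are tight, whatever the initial condition. The zero coordinates and the exceptional boxes may depend on $\varepsilon$. For Gaussian noise and any fixed box with a solution in its interior, the iterates approach the optimal set of an explicit linear program.

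## 1. Introduction.

Kushner and Shwartz [1, Section 7] studied the truncated adaptive filter

$$X^\varepsilon_{n+1}=\Pi_H[X^\varepsilon_n-\varepsilon Y_n(Y_n'X^\varepsilon_n-\psi_n)],\qquad X_0^\varepsilon=x_0\in H. \tag{1.1}$$

Here $\Pi_H$ is the projection onto $H=\{x\in\mathbb R^r:|x_i|\le k_i,\ i\le r\}$; in [1] the $k_i$ are equal. We call the coordinates of $X_n^\varepsilon$ *taps*. If the data are stationary and $R=EY_nY_n'>0$, they showed that the iterates tend to the minimizer of the mean square error on $H$, as $\varepsilon\to0$ and $\varepsilon n\to\infty$. If there are more taps than independent signals, then $R$ is singular. The minimizers can then fill a polytope, all of whose points are equilibria of the limit differential equation. Which point does the filter select?

Without truncation, the component of $x_0$ in the null space of $R$ is retained forever. With truncation, it changes on the rare occasions when a tap reaches a limit. One might expect these events to make the filter wander, or to spread the weight evenly over the taps. Under the assumptions of Section 2, and for most wide boxes, they instead switch off as many taps as the nullity of $R$. These are the taps which saturate first when the filter is run on noise alone. The selection takes a time exponential in $1/\varepsilon$, so the results concern the steady state rather than the usual transient.

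Section 2 gives the assumptions and a comparison inequality. Section 3 treats the extremes of the filter driven by noise alone, and Section 4 the difference of two solutions. The main results, Theorems 3 and 4, are in Section 5, where they are compared with earlier work. Section 6 treats Gaussian noise and a fixed box, and shows that the exceptional boxes cannot be dispensed with.

## 2. Background and Definitions.

**Assumptions.** Conditions (2.1) and (2.2) are always in force. The other two are used where stated.

(2.1) $\{Y_n\}$ is stationary and ergodic, and $|Y_n|\le b$. The matrix $R$ has positive diagonal entries, and its null space $N$ has dimension $d\ge1$.

(2.2) $\psi_n=Y_n'\theta+\eta_n$, where the $\eta_n$ are i.i.d., independent of $\{Y_n\}$, symmetric, and of unbounded support. For some $\kappa<\infty$, $\operatorname{var}f(\eta_0)\le\kappa E\,[\tfrac{df}{dx}(\eta_0)]^2$ for all smooth Lipschitz $f$.

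(2.3) There are $\phi(g)\to0$ such that, for all $n\ge0$, $g\ge1$ and measurable $A$, w.p.1,

$$\frac1g\sum_{l=0}^{g-1}P\{(Y_{n+l},Y_{n+l+1},\dots)\in A\mid Y_j,\ j<n\}\le P\{(Y_0,Y_1,\dots)\in A\}+\phi(g).$$

(2.4) Every principal minor of $R$ of order $r-d$ is nonzero.

Gaussian and Laplace noise satisfy (2.2). Condition (2.3) holds for i.i.d. inputs, for $\varphi$-mixing inputs with any rate, and for periodic inputs with a uniformly distributed phase.

The Poincaré inequality in (2.2) extends to product measures with the same constant [9, Chapter 5]. We use the following consequence. If $F$ has Euclidean Lipschitz constant $C$, then $\operatorname{var}F(\eta_0,\dots,\eta_n)\le\kappa C^2$, for every $n$.

**Basic solutions.** W.p.1, $Y_n\perp N$. The least squares solutions form the set $S=\theta+N$, and $\psi_n=Y_n's+\eta_n$ for every $s\in S$.

The letter $I$ always denotes a set of $d$ taps. Condition (2.4) says that no nonzero vector of $N$ vanishes on such a set. Under (2.4), there is thus a unique $\theta^I\in S$ with

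$$\theta^I_i=0,\qquad i\in I .$$

We call the $\theta^I$ the *basic solutions*.

**Notation.** The superscript $\varepsilon$ is dropped. We suppose that $\varepsilon\le\min(1,b^{-2})$ and that $0<k_i\le\bar k$, where $\bar k$ is fixed but arbitrary. Put $L=\lfloor1/\varepsilon\rfloor$ and $A_n=\mathrm{Id}-\varepsilon Y_nY_n'$. Constants $K$ may change from line to line. They do not depend on $\varepsilon$, $x_0$, the time, or the box.

A time interval $[a,a']$ is *exciting* if $a'\ge a+L$ and

$$\varepsilon\sum_{n=a}^{a+L-1}Y_nY_n'\ge R/2. \tag{2.5}$$

Both sides vanish on $N$. By the ergodic theorem, the probability of (2.5) tends to one as $\varepsilon\to0$.

**A comparison inequality.** Let $e_n$ be the difference of two solutions of (1.1) which have the same inputs and whose observations differ by $w_n$. Truncation of a scalar is nondecreasing with Lipschitz constant one. Hence

$$e_{n+1}=\Lambda_n(A_ne_n+\varepsilon Y_nw_n), \tag{2.6}$$

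where $\Lambda_n$ is diagonal with entries in $[0,1]$. With $u=Y_n'e_n$, this gives

$$|e_{n+1}|^2\le|e_n|^2-2\varepsilon u(u-w_n)+\varepsilon(u-w_n)^2=|e_n|^2-\varepsilon(Y_n'e_n)^2+\varepsilon w_n^2. \tag{2.7}$$

For the untruncated filter, this is the energy inequality underlying its $H^\infty$ optimality [8]. In particular, the distance between two solutions with the same data never increases.

**The idle filter.** Let $D^a_n$, $n\ge a$, solve (1.1) with $\psi_n=\eta_n$ and $D_a^a=0$. We call $D_n=D_n^0$ the *idle filter*. It does not involve $\theta$ or $x_0$. Define

$$Z_i^\pm(a,a')=\max_{a\le n\le a'}(\pm D^a_{n,i}),\qquad Z_i(T)=\max_{n\le T}|D_{n,i}|.$$

Tap $i$ *has saturated* by time $T$ if $Z_i(T)=k_i$.

Let $E_Y$ denote integration over the noise with the inputs held fixed. Since $D_n^a$ is an odd function of the noise, $E_YD^a_n=0$ and

$$\mu_i(a,a')\equiv E_YZ_i^+(a,a')=E_YZ_i^-(a,a').$$

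This quantity is a function of $Y_a,\dots,Y_{a'-1}$. By (2.7), $D_n^a$ and $Z_i^\pm(a,a')$ have Lipschitz constant $\sqrt\varepsilon$ as functions of the noise. Put $h=\sqrt{r\kappa\varepsilon}$. Then, however long the time interval,

$$E_Y|D_n^a|^2\le h^2,\qquad E_Y[Z_i^\pm(a,a')-\mu_i(a,a')]^2\le h^2. \tag{2.8}$$

Also, by (2.7),

$$|D^a_n-D^{a'}_n|\le|D^a_{a'}|,\qquad a\le a'\le n. \tag{2.9}$$

## 3. Extremes of the Idle Filter.

The largest positive and negative excursions of a tap are nearly equal and nearly deterministic. This holds over intervals of any length, including those on which other taps saturate many times.

**Theorem 1.** *Assume (2.1)–(2.3), and let $z_i(T)$ be the smallest median of $\mu_i(0,T)$. The following hold uniformly in the box.*

*(i) The family $[Z_i^\pm(a,a+T)-z_i(T)]/\sqrt\varepsilon$, indexed by $\varepsilon,a,T$, is tight. Its positive parts have bounded second moments.*

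*(ii) The largest jump $J_i=\sup_T[Z_i(T+1)-Z_i(T)]$ tends to zero in probability as $\varepsilon\to0$.*

*(iii) $Z_i(L)/\sqrt\varepsilon$ is tight. There is a $c_0\in(0,\infty)$ such that, with probability tending to one, all taps have saturated by time $e^{c_0/\varepsilon}$.*

**Remark.** In view of (2.8), the issue in (i) is the randomness of the inputs. It is handled by a stopping time argument like that in the inequality of Hoffmann-Jørgensen [10].

**Proof.** (i) Drop the index $i$ from $Z^\pm$, $\mu$ and $z$. Since $Z^+(a,a'+1)\le Z^+(a,a')+|D^a_{a'+1}|$,

$$\mu(a,a)=0,\qquad 0\le\mu(a,a'+1)-\mu(a,a')\le h. \tag{3.1}$$

For $a_0\le\dots\le a_M$, (2.9) gives $Z^+(a_0,a_M)\le\max_l[Z^+(a_{l-1},a_l)+|D^{a_0}_{a_{l-1}}|]$. By (2.8),

$$\mu(a_0,a_M)\le\max_{1\le l\le M}\mu(a_{l-1},a_l)+2Mh. \tag{3.2}$$

This holds for each input sequence, so the $a_l$ may depend on the inputs.

Fix $T$, $g$ and $u\ge0$. Put

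$$u_1=u+(g+4)h,\qquad \pi=P\{\mu(0,T)>u\}+\phi(g).$$

For $0\le l<g$, (3.1) and (3.2) give

$$\mu(a,a+T)\le\mu(a,a+l+T)\le\mu(a+l,a+l+T)+(g+4)h .$$

Averaging the resulting conditional probabilities over $l$ and using (2.3), we get

$$P\{\mu(a,a+T)>u_1\mid Y_j,\ j<a\}\le\pi. \tag{3.3}$$

Define $a_0=0$ and $a_l=\inf\{n>a_{l-1}:\mu(a_{l-1},n)>u_1\}$. The event $\{a_l=a\}$ is determined by $Y_j$, $j<a$. If $a_l\le T$, then $\mu(a_{l-1},a_{l-1}+T)>u_1$. Thus (3.3) gives $P\{a_M\le T\}\le\pi^M$.

If $a_M>T$, apply (3.2) to the times $\min(a_l,T)$. By (3.1), each term in the maximum is at most $u_1+h$. Therefore

$$P\{\mu(0,T)>u+(g+2M+5)h\}\le[P\{\mu(0,T)>u\}+\phi(g)]^M. \tag{3.4}$$

First take $u=z(T)$ and $\phi(g)\le1/4$. The right side is at most $(3/4)^M$ for every $M$, so $E[(\mu(0,T)-z(T))^+]^2\le K\varepsilon$.

Next let $0<\gamma<1/4$, and let $u$ be the smallest number with $P\{\mu(0,T)\le u\}\ge\gamma$. Choose $g$ and $M$ so that $\phi(g)\le\gamma/2$ and $(1-\gamma/2)^M\le\gamma$. By (3.4), $\mu(0,T)$ lies in $[u,u+(g+2M+5)h]$ with probability at least $1-2\gamma>1/2$. This interval must therefore contain $z(T)$, and $g,M$ depend only on $\gamma$. Together with (2.8) and stationarity, these two estimates prove (i).

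(ii) By (3.1), $z(\cdot)$ is nondecreasing with steps at most $h$. It is also bounded by $\bar k$. For $\alpha>h$ we can thus choose $0=T_0<\dots<T_m=\infty$ with

$$m\le1+\bar k/\alpha,\qquad z(T_l)-z(T_{l-1})\le2\alpha .$$

The values at $\infty$ are monotone limits, and the tightness in (i) extends to them by Fatou's lemma. Now

$$J_i\le2\alpha+2\max_{l\le m}|Z_i(T_l)-z(T_l)|.$$

Let $\varepsilon\to0$ and then $\alpha\to0$.

(iii) Since $|\Pi_Hx|\le|x|$ and $E\eta_0^2\le\kappa$, the sequence $|D_n|^2+(L-n)\varepsilon^2b^2\kappa$, $n\le L$, is a nonnegative supermartingale. Hence $P\{Z_i(L)\ge u\}\le\varepsilon b^2\kappa/u^2$, which is the first assertion.

For the second, fix $i$ and divide time into blocks of $L_1=\lceil3\bar k/(\varepsilon E|Y_{0,i}|)\rceil$ steps. Call a block active if $\varepsilon\sum|Y_{n,i}|\ge2\bar k$ on it. By the ergodic theorem, this has probability tending to one.

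Put $C=1+b\sqrt r\,\bar k$ and $p_0=P\{\eta_0\ge C\}\in(0,1/2]$. Suppose that $\eta_n\operatorname{sign}Y_{n,i}\ge C$ throughout an active block, where $\operatorname{sign}0=1$. Then

$$D_{n+1,i}\ge\min(k_i,\ D_{n,i}+\varepsilon|Y_{n,i}|)$$

on that block, and tap $i$ saturates. Given the inputs, these noise events are independent and have probability $p_0^{L_1}$.

By Markov's inequality, with probability tending to one, at least half of the first $G=\lceil p_0^{-2L_1}\rceil$ blocks are active. Finally, $(1-p_0^{L_1})^{G/2}\to0$, and $GL_1\le e^{c_0/\varepsilon}$ for a suitable $c_0$. Q.E.D.

## 4. The Difference of Two Solutions.

The difference of two solutions cannot grow. Over a very long interval, however, it might conceivably rotate while losing almost none of its length. The next theorem excludes this. It is deterministic, and its constants do not depend on $\varepsilon$ or $T$.

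**Theorem 2.** *Let $e_{n+1}=\Lambda_nA_ne_n$, $0\le n<T$, where the $\Lambda_n$ are diagonal with entries in $[0,1]$, $|Y_n|\le b$, $Y_n\perp N$, and $[0,T]$ is exciting.*

*(i) For each $\alpha>0$ there is an $\ell(\alpha)\in(0,1)$ with the following property. If $|e_0|\le1$ and $|e_0|^2-|e_T|^2\le\ell(\alpha)$, then $\max_{n\le T}|e_n-v|\le\alpha$ for some $v\in N$.*

*(ii) Under (2.4), there are $\lambda<1$ and $K$ with the following property. If, for some $I$ and $\alpha\ge0$,*

$$\min_{n\le T}e_{n,i}\le\alpha,\qquad\max_{n\le T}e_{n,i}\ge-\alpha,\qquad i\in I, \tag{4.1}$$

*then $|e_T|\le\max(\lambda|e_0|,K\alpha)$.*

**Remark.** The principle that a small loss of norm forces a small displacement is familiar from the theory of products of contractions [11].

**Proof.** (i) If the assertion fails for some $\alpha$, there is a sequence of counterexamples along which $\ell\equiv|e_0|^2-|e_T|^2\to0$ and $e_0$ tends to a limit $v$. All limits below are taken along this sequence.

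First we show that $v\in N$. The computation (2.7) gives $\varepsilon\sum_{n<T}(Y_n'e_n)^2\le\ell$. For $m\le L$, put $\Lambda=\Lambda_{m-1}\cdots\Lambda_0$. Then

$$|e_m-\Lambda e_0|\le\varepsilon b\sum_{n<L}|Y_n'e_n|\le b\sqrt\ell,$$

$$|e_0-\Lambda e_0|^2\le|e_0|^2-|\Lambda e_0|^2\le\ell+2b\sqrt\ell .$$

Hence $\max_{m\le L}|e_m-e_0|\to0$. By (2.5),

$$\tfrac12e_0'Re_0\le\varepsilon\sum_{n<L}(Y_n'e_0)^2\le2\ell+2b^2\max_{m\le L}|e_m-e_0|^2\to0 .$$

Thus $v\in N$. If $v=0$, then $\max_n|e_n|=|e_0|\to0$, a contradiction.

Otherwise, let $\nu$ be the smallest nonzero $|v_j|$. Far enough along the sequence, $|e_0-v|^2+\ell\le(\nu/4)^2$. We prove by induction that

$$|e_n-v/2|\le|e_0-v/2|,\qquad|e_n-v|^2\le|e_0-v|^2+\ell,\qquad n\le T. \tag{4.2}$$

The second inequality follows from the first, because

$$|e-v|^2=2|e-v/2|^2-|e|^2+|v|^2/2 .$$

Assume (4.2) for some $n<T$, and put $f=A_ne_n$. Since $A_n$ is a contraction which fixes $v$,

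$$|f-v/2|\le|e_n-v/2|,\qquad |f-v|\le\nu/4 .$$

Also $|f-e_{n+1}|^2\le|f|^2-|e_{n+1}|^2\le\ell$. Hence $|e_{n+1}-v|\le\nu/2$.

It follows that $e_{n+1,j}$ lies between $v_j/2$ and $f_j$, for each $j$. This is clear when $v_j=0$. When $v_j>0$, we have $e_{n+1,j}\ge v_j/2>0$, and so $f_j\ge e_{n+1,j}$. The case $v_j<0$ is symmetric. Thus $|e_{n+1}-v/2|\le|f-v/2|$, which completes the induction. By (4.2), $\max_n|e_n-v|\to0$, again a contradiction.

(ii) By (2.4), there is a $K_0$ such that $|v|\le K_0\max_{i\in I}|v_i|$ for all $v\in N$ and all $I$. Choose $\alpha_0>0$ with $(1+2K_0)\alpha_0<1$. By homogeneity we may suppose that $|e_0|=1$.

If $\alpha>\alpha_0$, then $|e_T|\le\alpha/\alpha_0$. If $\alpha\le\alpha_0$ and $1-|e_T|^2\le\ell(\alpha_0)$, then (i) and (4.1) give a $v\in N$ with $|e_0-v|\le\alpha_0$ and $|v_i|\le2\alpha_0$ on $I$. This implies $|e_0|<1$, which is impossible. So we can take $\lambda^2=1-\ell(\alpha_0)$ and $K=1/\alpha_0$. Q.E.D.

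## 5. Selection of a Basic Solution.

Let $\tau_I$ be the first time by which all the taps in $I$ have saturated in the idle filter. We say that $I$ *leads by* $\delta$ if

$$\tau_I<\infty\quad\text{and}\quad Z_j(\tau_I)<k_j-\delta\ \text{ for all }j\notin I .$$

Theorem 3 shows that a leading set is switched off. Theorem 4 then shows that most boxes have a leading set. Put $c=c_0+1$, with $c_0$ from Theorem 1.

**Theorem 3.** *Assume (2.1)–(2.4). Fix $I$, $p>0$ and $\delta>|\theta^I|_\infty$. Then the family*

$$(X_n-\theta^I)/\sqrt\varepsilon$$

*is tight, where $(\varepsilon,H)$ ranges over the pairs for which $P\{I\text{ leads by }\delta\}\ge p$, and $x_0\in H$ and $n\ge e^{c/\varepsilon}$ are arbitrary.*

**Proof.** Since the iterates are bounded, only small $\varepsilon$ need be considered. As in [1, Theorem 2], we look back from time $n$ over an interval long enough for the earlier state to be forgotten.

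*Choice of a time scale.* Let $T$ be a median of $\tau_I$, conditioned on the event that $I$ leads by $\delta$, and take $T$ to be an integer. With probability at least $p/2$, $I$ leads and $\tau_I\le T$. In that case $Z_i(T)=k_i$ for $i\in I$. With probability at least $p/2$, $I$ leads and $\tau_I\ge T$. In that case $Z_j(T)<k_j-\delta$ for $j\notin I$. By Theorem 1(i),

$$z_i(T)\ge k_i-K\sqrt\varepsilon,\quad i\in I;\qquad z_j(T)\le k_j-\delta+K\sqrt\varepsilon,\quad j\notin I. \tag{5.1}$$

By Theorem 1(i) and (iii), $T\le e^{c_0/\varepsilon}$ for small $\varepsilon$, and $z_j(L)\le K\sqrt\varepsilon$. Since $k_j>\delta$ for $j\notin I$, we may replace $T$ by $\max(T,L)$ and retain (5.1).

Put $M=\lceil\varepsilon^{-1/2}\rceil$ and $a=n-MT$. For small $\varepsilon$, $a\ge0$. Divide $[a,n]$ into $M$ intervals of length $T$, called *rounds*.

*A comparison solution.* On the round which begins at $a'$, $D^a$ differs from $D^{a'}$ by at most $|D^a_{a'}|$. By (2.8), (5.1), the moment bound in Theorem 1(i) and Chebyshev's inequality, the inequalities

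$$|D^a_{m,j}|<k_j-|\theta^I|_\infty,\qquad j\notin I, \tag{5.2}$$

hold throughout a given round with probability at least $1-K\varepsilon$. Hence they hold on all of $[a,n]$ with probability at least $1-K\sqrt\varepsilon$.

On this event, $\tilde X_m=\theta^I+D^a_m$ lies in $H$ and solves the recursion (1.1) on $[a,n]$. Indeed, before truncation, the update of $\tilde X_m$ is $\theta^I$ plus the update of $D_m^a$. The taps in $I$ are truncated alike in the two recursions, because $\theta_i^I=0$. By (5.2), the other taps are truncated in neither. Thus $e_m=X_m-\tilde X_m$ satisfies (2.6) with $w_m=0$.

*Contraction.* Fix $\gamma>0$. Call a round good if it is exciting and if, for each $i\in I$, $D^a_{m,i}$ comes within $\alpha=K_\gamma\sqrt\varepsilon$ of both $k_i$ and $-k_i$ during the round. By (2.8), (2.9), (5.1) and Theorem 1(i), we can choose $K_\gamma$ so that, for small $\varepsilon$, each round is good with probability at least $1-\gamma$. By Markov's inequality, at least half of the rounds are then good with probability at least $1-2\gamma$.

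Since $X_m\in H$, we have $e_{m,i}\le\alpha$ whenever $\tilde X_{m,i}\ge k_i-\alpha$. Similarly, $e_{m,i}\ge-\alpha$ whenever $\tilde X_{m,i}\le-k_i+\alpha$. So Theorem 2(ii) applies on each good round, and $|e_m|$ does not increase on the others. With probability at least $1-2\gamma-K\sqrt\varepsilon$,

$$|X_n-\theta^I|\le|D_n^a|+\max\big(2\sqrt r\,\bar k\,\lambda^{M/2},\ KK_\gamma\sqrt\varepsilon\big).$$

Since $\lambda^{M/2}=o(\sqrt\varepsilon)$, the assertion follows from (2.8). Q.E.D.

We now identify a box with its vector $k=(k_1,\dots,k_r)$ of limits.

**Theorem 4.** *Assume (2.1)–(2.4). Let $0<\underline k<\bar k$, $\delta>0$ and*

$$\beta>\frac{r\delta}{\bar k-\underline k}.$$

*For each small $\varepsilon$ there is a set $\mathcal K_\varepsilon\subset[\underline k,\bar k]^r$ of relative volume at least $1-\beta$, and for each $k\in\mathcal K_\varepsilon$ a set $I(\varepsilon,k)$ of $d$ taps, with the following property. For every $\theta$ with $\max_I|\theta^I|_\infty<\delta$, the family*

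$$\big\{(X_n-\theta^{I(\varepsilon,k)})/\sqrt\varepsilon:\ \varepsilon\text{ small},\ k\in\mathcal K_\varepsilon,\ x_0\in H,\ n\ge e^{c/\varepsilon}\big\}$$

*is tight. Neither $\mathcal K_\varepsilon$ nor $I(\varepsilon,k)$ depends on $\theta$ or $x_0$.*

**Remark.** For fixed $\theta$ and $\bar k=2\underline k$, the exceptional fraction can be made arbitrarily small by taking $\underline k$ large. We do not assert that $\mathcal K_\varepsilon$ or $I(\varepsilon,k)$ converges as $\varepsilon\to0$.

The closest earlier results are [1, Theorem 5] and later theorems such as those of [2], which place projected constant gain iterates near the set of Kuhn–Tucker points. The large deviations analysis in [3], for nondegenerate noise, distributes the stationary mass among the connected components of the critical set. Here there is a single component, and the point is located within it. Noise-induced motion along a manifold of minimizers is treated in [4], [5], and it is known to favor sparsity under a quadratic parametrization [6]. That mechanism uses the variation of the Hessian along the manifold, and it is absent for a linear filter. Drift of the untruncated filter under poor excitation is studied in [7].

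**Proof.** Let $F$ be the event that no set leads by $\delta$. We shall show that

$$\limsup_{\varepsilon\to0}\ \frac1{(\bar k-\underline k)^r}\int_{[\underline k,\bar k]^r}P(F)\,dk\le\frac{r\delta}{\bar k-\underline k}. \tag{5.3}$$

Granting this, choose $p_1\in(0,1)$ so that the right side is less than $\beta(1-p_1)$. Put $\mathcal K_\varepsilon=\{k:P(F)\le1-p_1\}$. By Markov's inequality, its relative volume is at least $1-\beta$ for small $\varepsilon$. For $k\in\mathcal K_\varepsilon$, some set $I(\varepsilon,k)$ leads by $\delta$ with probability at least $p_1/\binom rd$. Theorem 3, applied to each of the finitely many $I$, gives the conclusion.

It remains to prove (5.3). Let $\tau$ be the first time by which at least $d$ taps of the idle filter have saturated. By Theorem 1(iii), $P\{\tau=\infty\}\to0$ uniformly in $k$. If $\tau<\infty$, choose a set $I$ of $d$ taps saturated by time $\tau$, including all those saturated earlier. Then $\tau_I=\tau$. If this $I$ does not lead by $\delta$, then for some $j$ the following event $F_j$ occurs:

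$$\tau<\infty,\qquad d\text{ taps other than }j\text{ have saturated by time }\tau,\qquad Z_j(\tau-1)<k_j\le Z_j(\tau)+\delta .$$

Fix $j$, the other limits $k_i$, and the inputs and noise. Use hats for the idle filter in which $k_j$ is replaced by $\bar k$. Let $\hat\tau$ be the first time by which $d$ of its taps other than $j$ have saturated.

On $F_j$, the two filters agree before time $\tau$. At time $\tau$ they agree except possibly in tap $j$, where $|\hat D_{\tau,j}|\ge|D_{\tau,j}|$. Hence $\hat\tau=\tau$ and

$$\hat Z_j(\hat\tau-1)<k_j\le\hat Z_j(\hat\tau)+\delta .$$

The two endpoints do not depend on $k_j$. Thus the set of $k_j$ for which $F_j$ occurs has measure at most $\delta+\hat J_j$. By Fubini's theorem,

$$\int_{\underline k}^{\bar k}P(F_j)\,dk_j\le\delta+E\hat J_j .$$

Since $\hat J_j\le\bar k$, Theorem 1(ii) gives $E\hat J_j\to0$, uniformly in the other limits. Summing over $j$ yields (5.3). Q.E.D.

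**Example: a single source.** Let $H$ be a cube, with $k_i=k_0$. Let $Y_n=\xi_ny$, where $\xi_n$ is scalar and $0<|y_r|<\min_{i<r}|y_i|$, and assume (2.1)–(2.3). Then $d=r-1$ and (2.4) holds. Put

$$I=\{1,\dots,r-1\},\qquad \zeta=|y_r|/\min_{i<r}|y_i| .$$

As long as a tap $i\in I$ has not saturated, $D_{n,r}=(y_r/y_i)D_{n,i}$. Hence $Z_r(\tau_I-1)<\zeta k_0$. By Theorem 1(ii) and (iii), $I$ leads by any fixed $\delta<(1-\zeta)k_0$ with probability tending to one.

If $|y'\theta/y_r|<(1-\zeta)k_0$, Theorem 3 shows that the filter selects

$$(0,\dots,0,\ y'\theta/y_r)' .$$

All the weight goes to the tap with the weakest input. This is the basic solution of largest norm.

## 6. Gaussian Noise and a Fixed Box.

For Gaussian noise there is an explicit result which needs neither (2.3) nor (2.4). Let $Q$ be the orthogonal projection onto the range of $R$, and put $q_i=\sqrt{Q_{ii}}\in(0,1]$. Define

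$$C(\rho)=\{x\in S:\ |x_i|\le k_i-\rho q_i,\ i\le r\},\qquad\rho^*=\max\{\rho:C(\rho)\ne\emptyset\}.$$

Thus $C(\rho^*)$ is the optimal set of the linear program

$$\text{maximize }\ \min_i\,(k_i-|x_i|)/q_i\ \text{ over }x\in S. \tag{6.1}$$

**Theorem 5.** *Assume (2.1) and (2.2), with $\eta_n$ Gaussian of variance $\sigma^2>0$. Fix a box whose interior meets $S$, and let $0<\rho\le\rho^*$. The following limits hold in probability as $\varepsilon\to0$.*

*(i) If $\liminf\sigma^2\varepsilon\log n_\varepsilon\ge\rho^2$, then $\operatorname{dist}(X_{n_\varepsilon},C(\rho))\to0$, uniformly in $x_0\in H$.*

*(ii) If $\limsup\sigma^2\varepsilon\log n_\varepsilon<\rho^2$ and $x_0\in C(\rho)$, then $X_{n_\varepsilon}\to x_0$.*

**Remark.** If (6.1) has a unique solution, (i) identifies the steady state. That point does not depend on $\sigma$, and it depends on the inputs only through the range of $R$. Part (ii) shows that an exponential time is necessary.

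**Proof.** Let $U_n^a$ be the untruncated idle filter:

$$U^a_{n+1}=A_nU^a_n+\varepsilon Y_n\eta_n,\qquad U^a_a=0,\qquad U_n=U_n^0 .$$

We first show that, if $\sigma^2\varepsilon\log T_\varepsilon\to\rho_1^2$ with $\rho_1>0$, then

$$\max_{n\le T_\varepsilon}(\pm U_{n,i})\to\rho_1q_i\quad\text{in probability.} \tag{6.2}$$

Given the inputs, $U^a_n$ is a centered Gaussian vector. Let $\Gamma$ be its covariance, and put $\Phi=A_{n-1}\cdots A_a$. Telescoping the identity $Q-A_jQA_j=\varepsilon(2-\varepsilon|Y_j|^2)Y_jY_j'$ gives

$$\frac{\varepsilon\sigma^2}2(Q-\Phi Q\Phi')\le\Gamma\le\frac{\varepsilon\sigma^2}{2-\varepsilon b^2}\,Q. \tag{6.3}$$

Hence, for each fixed $u>0$,

$$P\{|U_{n,i}|>uq_i\}\le2\exp[-u^2(2-\varepsilon b^2)/(2\sigma^2\varepsilon)] .$$

A union bound gives the upper half of (6.2).

For the lower half, fix $0<\gamma<\min_iq_i$, and choose $t$ with $\|e^{-Rt}Q\|<\gamma$. Consider the consecutive blocks $[a,a']\subset[0,T_\varepsilon]$ of $\lfloor t/\varepsilon\rfloor$ steps. For bounded stationary ergodic inputs and $\psi_n=0$, [1, Theorem 1] states that the interpolated untruncated filter converges weakly to the solution of $\dot x=-Rx$. Thus the matrix $\Phi$ of a block tends to $e^{-Rt}$ in probability. By Markov's inequality, with probability tending to one, at least half of the blocks have $\|\Phi Q\|\le\gamma$.

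On such a block, $U_{a'}=\Phi U_a+U^a_{a'}$, and $|\Phi U_a|\le\gamma|U_a|$ because $U_a=QU_a$. Given the inputs, the variables $U^a_{a',i}$ for these blocks are independent centered Gaussians. By (6.3), their variances are at least $\varepsilon\sigma^2(q_i^2-\gamma^2)/2$. The logarithm of their number is asymptotic to $\rho_1^2/(\sigma^2\varepsilon)$. Their maximum is therefore at least $\rho_1\sqrt{q_i^2-\gamma^2}-o(1)$ in probability, and the same holds for their negatives. By the upper half of (6.2), $\max_a|U_a|\le\rho_1\sqrt r+o(1)$ in probability. Letting $\gamma\to0$ proves (6.2).

For (ii), (6.2) shows that, with probability tending to one, $x_0+U_n$ stays in $H$ up to time $n_\varepsilon$. It then equals $X_n$, and $U_{n_\varepsilon}\to0$ by (6.3).

For (i), fix $0<\alpha<\rho$. Put $\rho_1=\rho-\alpha$ and $T=\lceil\exp(\rho_1^2/(\sigma^2\varepsilon))\rceil$. Let $W$ be the diameter of $H$, and fix an integer $M>1/\ell(\alpha/W)$. For small $\varepsilon$, $a=n_\varepsilon-MT\ge0$. Divide $[a,n_\varepsilon]$ into $M$ rounds of length $T$.

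The analog of (2.9) holds for $U$. By (6.2) and (6.3), the following statements hold with probability tending to one.

(a) Every round is exciting, and $\max(\pm U^a_{m,i})\ge\rho_1q_i-\alpha$ on it, for each $i$ and both signs.

(b) $|U^a_{m,i}|<\rho q_i$ for each $i$ on all of $[a,n_\varepsilon]$, and $|U^a_{n_\varepsilon}|\le\alpha$.

By (b), $s+U^a_m$ solves the recursion (1.1) on $[a,n_\varepsilon]$ for every $s\in C(\rho)$. Fix one such $s$, and put $e_m=(X_m-s-U_m^a)/W$. Then $|e_m|\le1$, and on some round $|e_m|^2$ decreases by at most $1/M$. By Theorem 2(i), there is an $x\in S$ such that

$$|X_m-x-U^a_m|\le\alpha$$

throughout that round.

Since $X_m\in H$, (a) gives $|x_i|\le k_i-\rho q_i+3\alpha$ for all $i$. By compactness, $|x-s_1|\le\omega(\alpha)$ for some $s_1\in C(\rho)$, where $\omega$ is nonrandom and $\omega(\alpha)\to0$ as $\alpha\to0$. The distance between the solutions $X_m$ and $s_1+U_m^a$ does not increase. Hence

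$$|X_{n_\varepsilon}-s_1|\le2\alpha+\omega(\alpha).$$

The events (a) and (b) do not involve $x_0$, and $\alpha$ is arbitrary. Q.E.D.

**Examples.** In each of the following, the hypotheses of Theorem 5 are assumed.

*One redundant tap.* Let $d=1$, assume (2.4), and let $H$ be a cube with $k_i=k_0$. Suppose that $q_1>q_j$ and $|\theta_j^{\{1\}}|\le k_0(1-q_j/q_1)$ for all $j>1$. Then $\rho^*=k_0/q_1$ and $C(\rho^*)=\{\theta^{\{1\}}\}$. So every sufficiently wide cube switches off the tap with the largest $Q_{ii}$.

*Equal $q_i$.* If $H$ is a cube and the $q_i$ are equal, then $C(\rho^*)$ is the set of least squares solutions of smallest maximum norm. This occurs whenever $R$ is circulant, as for a delay line of $r$ taps fed by a signal of period $r$ with a uniformly distributed phase.

*The exceptional boxes.* Let $r=2$, $Y_n=(1,1)'$ and $\theta_1+\theta_2=s$. Put $\Delta=\bar k-\underline k$, and suppose that $0<s<\min(\underline k,\Delta)$. The basic solutions are $(s,0)'$ and $(0,s)'$. If $|k_1-k_2|<s$, the unique solution of (6.1) is

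$$\tfrac12(s+k_1-k_2,\ s-k_1+k_2)',$$

which has no zero coordinate. These boxes make up the fraction $2s/\Delta-(s/\Delta)^2$ of $[\underline k,\bar k]^2$, while Theorem 4 allows any $\beta>2s/\Delta$. Thus an exceptional set is necessary, and for two taps the bound on its volume is sharp to first order in $s/\Delta$.
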